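\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\begin{document}

\title{Distributed Small-Signal Instability Conditions and the Limits of Conservativeness for Droop-Controlled Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed stability conditions allow a microgrid to be certified one bus at a time. Their failure at a bus proves nothing, because the rest of the network may damp the offending mode. This work determines how much help the rest of the network can give. The model is a dynamic phasor model with full line dynamics and a common filter time constant, linearized at a flat voltage profile. The $R/X$ ratios and droop ratios may vary within fixed ranges. Lines between inverter buses may be unbalanced, lines at junction buses are transposed, and bounded loads are placed at inverter buses. The index of an inverter is the geometric mean of its two droop gains divided by the short-circuit reactance at its terminal. It is shown that, as the line admittances are scaled up, stability is lost by the time one index reaches a constant independent of size and topology. For unloaded networks, a bus-wise test therefore finds the first stability boundary within a constant factor. Beyond that boundary, every stable network of $N$ inverters has indices $O(\log^5N)$. When both ratios are allowed to vary and an explicit inequality between them holds, this order is attained by star networks whose sets of stable gains are disconnected. For sufficiently narrow ranges of droop ratios, the leading constant is then found exactly.
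\end{abstract}

\section*{Nomenclature}
\begin{tabular}{cl}
$N$ & Number of inverters\\
$\phi,\ v$ & Deviations of the inverter angles and voltage magnitudes\\
$m_p,\ m_q$ & \textit{P-f} and \textit{Q-V} droop gains\\
$\Lambda_p,\ \Lambda_q$ & Diagonal matrices of inverse droop gains\\
$\tau$ & Filter time constant\\
$p,\ q$ & The polynomials $1+\tau s$ and $s(1+\tau s)$\\
$[\rho_-,\rho_+]$ & Range of the $R/X$ ratios\\
$[k_-,k_+]$ & Range of the droop ratios $k=\sqrt{m_q/m_p}$\\
$K$ & Kron-reduced Laplacian of the inverse reactances\\
$\chi_i,\ \chi$ & Index of inverter $i$, and the largest index\\
$t$ & Common scale factor of the line admittances
\end{tabular}

\section{Introduction}
Droop-controlled inverters tend to lose stability when their gains are high or the lines between them are short. Distributed conditions turn this observation into inequalities that can be checked locally. Nandanoori \emph{et al.} \cite{source} proposed such conditions for unbalanced microgrids. They also introduced a \emph{degree of conservativeness}, the relative gap between the certified droop gain and the true limit, and mapped it numerically over conductor types, inverter sizes and locations. The gap changes from one location to another, which raises a question: is it bounded away from $100\%$ over all networks?

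A positive answer requires a converse to a distributed certificate. A large enough violation at one bus must force instability, whatever is connected elsewhere. For a symmetric eigenvalue problem this would follow from interlacing. A microgrid with lossy, dynamic lines and unequal parameters has no such structure, and a mode that is unstable in a subnetwork need not remain unstable in the whole. The answer turns out to depend on whether the true limit means the first gain at which stability is lost or the last gain at which it holds.

\subsection{Review of Relevant Works}
The role of line dynamics in droop instability was analyzed in \cite{highfid}. Local sufficient conditions were developed for reduced models in \cite{framework,source} and in the frequency domain in \cite{rules,haberle,blackbox,sdp}. In \cite{source} and in the recent works \cite{blackbox,sdp}, conservativeness is assessed by simulation.

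Necessary conditions are fewer, and they are surveyed in \cite{bacic}. That work gives an exact criterion for heterogeneous devices and quantifies the cost of decentralization, but its network is lossless and static. With line dynamics, Gro{\ss} \cite{gross} gives stability and instability conditions for frequency droop with a uniform $R/X$ ratio. The closest result is due to Gorbunov \emph{et al.} \cite{regions}. When both the $R/X$ ratio and the droop ratio are uniform, they split an unloaded network exactly into two-bus equivalents, one for each eigenvalue of a weighted Laplacian. They also derive bus-wise gain limits from Gershgorin's theorem. For nonuniform networks they point out that violating their threshold does not imply instability. No local necessary condition appears to be available for such networks.

The appearance of a logarithm below is suggested by a theorem of Kahan \cite{kahan}: a non-Hermitian perturbation can move the eigenvalues of an $n\times n$ Hermitian matrix by an amount of order $\log n$ times its norm, and by no more. That theorem is not used here, since the present eigenvalue problem is nonlinear and its extremal examples must be built from lines and inverters. The tools are classical potential theory \cite{ransford} and a topological degree argument of a kind known from Gaussian quadrature \cite{barrow}.

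\subsection{Summary of Contributions}
All results concern the linearization at a flat voltage profile under assumptions (A1)--(A3) of Section~\ref{sec:model}. The contributions are: 1) a bus-wise instability condition whose constant is independent of size and topology, so that for unloaded networks the degree of conservativeness relative to the first boundary stays bounded away from $100\%$; 2) the bound $\chi_i=O(\log^5N)$ at every bus of every stable network; and 3) under the parameter inequality \eqref{eq:H} and for nondegenerate ranges of the two ratios, stable star networks that attain this order, and also the leading constant if the range of droop ratios is narrow enough.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the instability conditions, and Section~\ref{sec:stars} constructs the extremal networks. Section~\ref{sec:sens} draws the consequences for conservativeness, and Section~\ref{sec:concl} concludes.

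\section{Description of Microgrid Model}\label{sec:model}
\subsection{Full-Scale Electromagnetic Model}
The full-scale dynamic phasor model of \cite{source} is used, with no Taylor truncation of the line dynamics. All quantities are in per unit, and time is scaled so that the nominal angular frequency is one. Each of the $N\ge2$ inverters imposes a balanced voltage. The model is linearized at unit magnitudes and equal angles, where the deviations obey
\begin{equation}
\tau\ddot\phi_i+\dot\phi_i=-m_{p,i}P_i,\qquad \tau\dot v_i+v_i=-m_{q,i}Q_i .
\label{eq:inv}
\end{equation}
A line between buses $i$ and $l$ obeys
\begin{equation}
X^{abc}\dot I^{abc}=V_i^{abc}-V_l^{abc}-(R^{abc}+jX^{abc})I^{abc},
\end{equation}
with real symmetric $3\times3$ matrices $R^{abc}$ and $X^{abc}\succ0$. The network may also contain any number of junction buses, which carry neither an inverter nor a load. Positive numbers $\tau,\rho_\pm,k_\pm,\eta$ are fixed, and the following is assumed throughout.
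\begin{itemize}
\item[(A1)] The network is connected, and $\rho_-X^{abc}\preceq R^{abc}\preceq\rho_+X^{abc}$ on every line. Lines that touch a junction bus are transposed, i.e., their matrices are circulant.
\item[(A2)] The droop gains are positive, and $k_i:=\sqrt{m_{q,i}/m_{p,i}}\in[k_-,k_+]$.
\item[(A3)] The load at inverter bus $i$ adds $H_i(s)[\phi_i,v_i]^\top$ to $[P_i,Q_i]^\top$. The matrix $H_i$ is real rational, its poles lie in $\{\re s<0,\ |s|<\eta\}$, and $m_{p,i}\|H_i(s)\|\le\eta$ for $|s|\ge\eta$.
\end{itemize}
Assumption (A3) covers static voltage-dependent loads and unbalanced lossy $RL$ loads, provided their sizes, voltage sensitivities and $R/X$ ratios are bounded. The network is \emph{unloaded} if all $H_i$ vanish.

The letter $c$ and the symbol $O(\cdot)$ stand for positive constants and bounds that depend only on the fixed numbers, and on a tolerance $\delta$ where one is present. They never depend on the network.

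\subsection{Nodal Representation}
Let $e_+=[1,e^{-2\pi j/3},e^{2\pi j/3}]^\top/\sqrt3$. For a line between two inverter buses, diagonalize $X^{abc}$ and $R^{abc}$ by a common real congruence. This gives
\[
e_+^H\big((s+j)X^{abc}+R^{abc}\big)^{-1}e_+=\sum_{m=1}^3\frac{|u_m^\top e_+|^2}{s+j+\rho_m},
\]
with real vectors $u_m$ and $\rho_m\in[\rho_-,\rho_+]$. The inverters thus see the line as at most three scalar $RL$ branches in parallel. A transposed line contributes its positive-sequence branch. All other currents are decoupled from the inverters and decay.

Let $X$ be the diagonal matrix of branch reactances, and let $\rho_e$ be the $R/X$ ratio of branch $e$. Let $E$ and $E_0$ be the columns of the incidence matrix that belong to inverter buses and junction buses. By Kirchhoff's current law, the branch currents equal $X^{-1/2}U(J_d+jJ_q)$, where the columns of $U$ are a real orthonormal basis of $\ker(E_0^\top X^{-1/2})$. With $A=U^\top X^{-1/2}E$ and $R=U^\top\diag(\rho_e)U$,
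\begin{equation}
\dot J_d=-RJ_d+J_q+Av,\qquad \dot J_q=-RJ_q-J_d+A\phi .
\label{eq:net}
\end{equation}
The powers delivered to the lines are $A^\top J_d$ and $-A^\top J_q$, and $\rho_-I\preceq R\preceq\rho_+I$. The matrix $K=A^\top A$ is the Kron reduction of the Laplacian with weights $1/X_e$, so it is the Laplacian of a connected graph. Define
\begin{equation}
\chi_i=\sqrt{m_{p,i}m_{q,i}}\;K_{ii},\qquad \chi=\max_i\chi_i .
\end{equation}
The number $K_{ii}$ depends only on the lines that can be reached from bus $i$ without passing another inverter. If all neighbors of $i$ are inverter buses, it is the sum of $e_+^H(X^{abc})^{-1}e_+$ over the lines at $i$.

Now multiply all line admittances by $t>0$. In an unloaded network this is equivalent to multiplying all droop gains by $t$. Put
\[
Y(s)=((sI+R)^2+I)^{-1},\qquad B=A^\top YA,\qquad G=A^\top(sI+R)YA .
\]
The eigenvalues of the microgrid in $\re s\ge0$ are, with multiplicity, the zeros of $\det T$, where
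\begin{equation}
T(s,t)=\begin{bmatrix}q\Lambda_p+tB(s)&tG(s)\\-tG(s)&p\Lambda_q+tB(s)\end{bmatrix}+H(s)
\end{equation}
and $H$ collects the loads. The microgrid is \emph{unstable} if there is a zero with $\re s>0$. It is \emph{stable} if there is no zero in $\re s\ge0$ other than a simple one at the origin, which represents a common rotation of the angles.

\section{Main Result: Distributed Instability Conditions}\label{sec:main}
\subsection{Nearly Hermitian Reformulation at High Frequency}
The first step is to find a Hermitian matrix that governs $T$ for large $|s|$. Define
\[
K_p=\Lambda_p^{-1/2}K\Lambda_p^{-1/2},\qquad K_q=\Lambda_q^{-1/2}K\Lambda_q^{-1/2},\qquad C=\Lambda_p^{-1/2}K\Lambda_q^{-1/2},
\]
\[
S=\begin{bmatrix}0&C\\C^\top&0\end{bmatrix},\qquad S_1=\begin{bmatrix}0&0\\0&K_q\end{bmatrix},\qquad \sigma=\|S\| .
\]
Then $\sigma$ is an eigenvalue of $S$, and $\sigma\ge\chi$ because $C_{ii}=\chi_i$. Moreover $|S|=\diag(C_1,C_2)$, where $C_1=(CC^\top)^{1/2}$ and $C_2=(C^\top C)^{1/2}$. With $D=\diag(k_i)$ one has $CC^\top=K_pD^2K_p$ and $C^\top C=K_qD^{-2}K_q$. Since the square root is operator monotone,
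\begin{equation}
k_-K_p\preceq C_1,\qquad k_-C_2\preceq K_q\preceq k_+C_2 .
\label{eq:heinz}
\end{equation}

Let $\kappa=e^{j\pi/5}$, allow $t\neq0$ to be complex, and substitute
\begin{equation}
s=\kappa\xi^2,\qquad \xi=x+jy,\qquad \lambda=\tau\xi^5/t .
\label{eq:xi}
\end{equation}
With $\Lambda=\diag(\Lambda_p,\Lambda_q)$ and $\beta=-\kappa^3\xi$, put
\[
\hat T=\diag\Big(\frac{I}{\tau s^2},\frac{I}{\tau s\beta}\Big)\,\Lambda^{-1/2}T\Lambda^{-1/2}\,\diag(I,\beta I).
\]
Insert $Y=s^{-2}I+O(|s|^{-3})$ and $(sI+R)Y=s^{-1}I+O(|s|^{-2})$, and use $\kappa^5=-1$. For $|\xi|\ge r_0$, with $r_0$ a large constant, the result is
\begin{equation}
\hat T=I+\mathcal R_0(\xi)-\frac1\lambda\Big(S+\frac{\kappa^2}{\xi}S_1+\mathcal R_1(\xi)\Big).
\label{eq:normal}
\end{equation}
The term $\mathcal R_0$ contains $I/(\tau s)$ and the loads, and $\|\mathcal R_0\|=O(|\xi|^{-2})$ by (A2) and (A3). The term $\mathcal R_1$ has the form $\tilde A^\top Z\tilde A$, where $\tilde A=\diag(A,A)\Lambda^{-1/2}$ and $\|Z\|=O(|\xi|^{-2})$. By \eqref{eq:heinz}, $\tilde A^\top\tilde A=\diag(K_p,K_q)\preceq c|S|$. With the weight $W=(|\lambda|I+|S|)^{1/2}$, it follows that
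\begin{equation}
\mathcal N:=W^{-1}\lambda\hat TW^{-1}=(\lambda I-S)W^{-2}-\mathcal E,\qquad
\mathcal E=\frac{\kappa^2}{\xi}W^{-1}S_1W^{-1}+O(|\xi|^{-2}),
\label{eq:N}
\end{equation}
and $\|\mathcal E\|\le c_0/|\xi|$ for a constant $c_0$. Enlarge $r_0$ so that $r_0\ge4c_0$ and $\|\mathcal R_0\|\le1/2$. Finally, set
\begin{equation}
y_\pm=\frac{\sin(2\pi/5)}{10}\,k_\pm,\qquad w=y_+-y_-,\qquad
\gamma=\frac w\pi=\frac{\sin(2\pi/5)}{10\pi}(k_+-k_-).
\label{eq:gamma}
\end{equation}

\begin{lemma}\label{lem:res}
(a) If $|\xi|\ge r_0$ and $|\sin\arg\lambda|\ge4c_0/|\xi|$, then $\mathcal N$ is invertible and $\|\mathcal N^{-1}\|\le4/|\sin\arg\lambda|$.

(b) Let $t=1$, and fix $\bar y,\delta>0$. If $x$ exceeds a constant, $|y|\le\bar y$, and $y\notin(y_--\delta,y_++\delta)$, then $\mathcal N$ is invertible and $\|\mathcal N^{-1}\|\le cx$. These constants may depend on $\bar y$ and $\delta$.
\end{lemma}
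\begin{proof}
For real $a$, $|\lambda-a|\ge\frac12(|\lambda|+|a|)|\sin\arg\lambda|$. The normal matrix $(\lambda I-S)W^{-2}$ therefore has smallest singular value at least $\frac12|\sin\arg\lambda|$. Since $\|\mathcal E\|$ is at most half of this, (a) follows.

For (b), note that $\arg\lambda=5y/x+O(x^{-3})$. Let $\Pi$ be the spectral projection of $S$ for the eigenvalues within $x^{-1/2}|\lambda|$ of $|\lambda|$, and split $\mathcal N$ into blocks accordingly. The block on $\ker\Pi$ has an inverse of norm $O(x^{1/2})$, and the off-diagonal blocks are $O(1/x)$. Hence the Schur complement on the range of $\Pi$ is $\Pi\mathcal N\Pi+O(x^{-3/2})$.

Let $u'$ be a unit vector in that range, and write $u=W^{-1}u'=[u_1;u_2]$. Both $|\lambda|\|u\|^2$ and $u^HSu$ equal $\frac12+O(x^{-1/2})$. The vector $u$ lies in the positive spectral subspace of $S$, so $[u_1;-u_2]$ lies in the negative one and is orthogonal to $|S|u$. This gives $u_1^HC_1u_1=u_2^HC_2u_2=\frac12u^HSu$. By \eqref{eq:heinz}, $u^HS_1u=\frac k2u^HSu$ for some $k\in[k_-,k_+]$. Therefore
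\[
\im\,(u'^H\mathcal Nu')=\frac5{2x}\Big(y-\frac{\sin(2\pi/5)}{10}k\Big)+O(x^{-3/2}).
\]
For large $x$, the Schur complement has smallest singular value at least $\delta/x$. The block inversion formula now gives (b).
\end{proof}

\subsection{Conditions at the First Stability Boundary}
Lemma~\ref{lem:res} says where eigenvalues cannot lie. It does not show that an unstable one exists. Existence is obtained by treating $t$ as a complex variable.

\begin{theorem}\label{thm:first}
There are constants $\chi_-,\chi_+>0$ such that the following holds for every microgrid satisfying (A1)--(A3).

(a) For every inverter $i$, the set
\[
\{t^{1/5}:\ t>0,\ \text{the microgrid is not unstable at }t\}
\]
has Lebesgue measure at most $(\chi_+/\chi_i)^{1/5}$. In particular, if $\chi_i>\chi_+$ at a single bus, the microgrid is unstable for some $t\in(0,1)$.

(b) If the microgrid is unloaded and $t\chi_i\le\chi_-$ at every inverter, it is stable at $t$.
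\end{theorem}
\begin{proof}
(a) Write $t=\tau\theta^5/\sigma$ with $\theta\in\mathbb C$, so that $\lambda=\sigma(\xi/\theta)^5$. By \eqref{eq:normal}, $\det\hat T$ is holomorphic in $(\xi,\theta)$ for $|\xi|>r_0$, and its zeros satisfy $|\xi|\le c|\theta|$. Put $r=2r_0$ and
\[
V(\theta)=\log\max\Big(\{1\}\cup\big\{|\xi|/r:\ \det\hat T=0,\ |\xi|>r_0,\ |\arg(\xi/\theta)|<\pi/10\big\}\Big).
\]
This function vanishes for small $\theta\neq0$, and it is extended by $V(0)=0$.

On the edges of the sector, $\arg\lambda=\pm\pi/2$, so Lemma~\ref{lem:res}(a) excludes zeros there. Given $\theta_0\ne0$, choose $r'\in(r_0,r)$ so that no zero has modulus $r'$. For $\theta$ near $\theta_0$, the zeros in the sector with $|\xi|>r'$ are the roots of a monic polynomial with holomorphic coefficients. They are thus the eigenvalues of a holomorphic companion matrix. By Vesentini's theorem \cite[Sec.~6.4]{ransford}, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Hence $V$ is continuous and subharmonic on $\mathbb C$.

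Put $\xi=\theta\zeta$ and let $\theta\to\infty$. Then $\hat T\to I-\zeta^{-5}S/\sigma$ uniformly on $|\zeta|\ge1/2$. The determinant of the limit vanishes at $\zeta=1$ and nowhere in $|\zeta|>1$. By Hurwitz's theorem,
\[
V(\theta)=\log|\theta|-\log r+o(1).
\]

For $\theta>0$ the sector is mapped into $0<\arg s<2\pi/5$. So $V(\theta)=0$ whenever the microgrid is not unstable. Let $\mathcal K$ be a compact set of such $\theta$ with positive measure. Its complement has a Green function with pole at infinity, and
\[
\mathcal G(\theta)=\log|\theta|-\log\operatorname{cap}\mathcal K+o(1),
\]
where $\operatorname{cap}$ is logarithmic capacity. The function $V-\mathcal G$ is subharmonic off $\mathcal K$, bounded at infinity, and has nonpositive upper limits on $\mathcal K$. Thus $V\le\mathcal G$, which forces $\operatorname{cap}\mathcal K\le r$.

A compact subset of the line has measure at most four times its capacity \cite[Sec.~5.3]{ransford}. Instability is an open condition, so the set of all $\theta>0$ without instability is measurable, and its measure is at most $4r$. Since $\sigma\ge\chi_i$, the claim holds with $\chi_+=\tau(4r)^5$.

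(b) This is a routine gain and phase argument in the spirit of \cite{rules}. Absorb $t$ into the lines, and put $A_p=A\Lambda_p^{-1/2}$, $A_q=A\Lambda_q^{-1/2}$. Because $K$ is a Laplacian, $K\preceq2\diag(K_{ii})$, so $\|A_p\|^2$ and $\|A_q\|^2$ are $O(\chi)$. On $\re s\ge0$, the matrices $Y$ and $(sI+R)Y$ are uniformly bounded and $|p|\ge1$. For small $\chi$, the lower right block of $\Lambda^{-1/2}T\Lambda^{-1/2}$ is therefore invertible. Its Schur complement is
\[
qI+A_p^\top\tilde YA_p,\qquad \tilde Y=Y+O(\chi).
\]
On the line $\ker A_p$ this operator equals $q$, which gives the simple zero at the origin. The orthogonal complement of that line is invariant, and it remains to prove invertibility there.

Since $Y(0)=(R^2+I)^{-1}$, there is a constant $s_1>0$ with the following property. For $|s|\le s_1$ and small $\chi$, the numerical range of $\tilde Y$ lies in $\{z\neq0:|\arg z|\le\pi/8\}$, while $q=0$ or $|\arg q|\le5\pi/8$. The quadratic form of the Schur complement cannot then vanish at a vector outside $\ker A_p$. For $|s|\ge s_1$, the term $|q|\ge s_1$ exceeds $\|A_p^\top\tilde YA_p\|$ once $\chi$ is small.
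\end{proof}

\subsection{Conditions at a Fixed Gain}
Theorem~\ref{thm:first} leaves room for short intervals of stability at large $t$. The next result limits how far out they can lie.

\begin{theorem}\label{thm:last}
For every $\delta>0$ there is a constant $c_\delta$ such that a microgrid satisfying (A1)--(A3) is unstable at $t=1$ whenever, at some inverter $i$,
\begin{equation}
\chi_i>\tau\big((\gamma+\delta)\log N+c_\delta\big)^5,
\end{equation}
where $\gamma$ is given by \eqref{eq:gamma}.
\end{theorem}
\begin{proof}
Assume that $\delta<1$ and that the microgrid is not unstable. Then $\hat T$ is invertible on $\{|\xi|>r_0,\ |\arg\xi|<\pi/10\}$. Write $\sigma=\tau\ell^5$; it suffices to bound $\ell$. Let $u$ be a unit eigenvector of $S$ for $\sigma$, and consider the rational function
\[
f(\xi)=1-(\lambda-\sigma)\,u^H(\lambda\hat T)^{-1}u .
\]
If $\ell>r_0$, then $f(\ell)=1$. Since $u$ is also an eigenvector of $W$, \eqref{eq:N} gives
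\begin{equation}
f=-u^H\mathcal N^{-1}\mathcal Eu,\qquad |f|\le c_0\|\mathcal N^{-1}\|/|\xi| .
\label{eq:f}
\end{equation}
Put $\bar y=\max(2c_0,y_++1)$, and let $x_0$ be a large constant. For $x\ge x_0$ and $|y|=\bar y$, one has $|\xi||\sin\arg\lambda|\ge4\bar y$. Lemma~\ref{lem:res} therefore yields, for $x\ge x_0$,
\begin{equation}
|f|\le\tfrac12\ \text{ if }|y|=\bar y,\qquad
|f|\le c\ \text{ if }|y|\le\bar y,\ y\notin(y_--\delta,y_++\delta).
\label{eq:sides}
\end{equation}

A bound is also needed on the segment $x=x_0$, $|y|\le\bar y$. Let $\xi_0=x_0+j\bar y$ and $W_0=W(\xi_0)$. On the disc $|\xi-\xi_0|<4\bar y$, the matrix $WW_0^{-1}$ and its inverse are bounded. The matrix $\mathcal N'=W_0^{-1}\lambda\hat TW_0^{-1}$ is holomorphic and invertible there. Choose a constant $c_1\ge1$ that bounds $\|\mathcal N'\|$ on the disc and, by Lemma~\ref{lem:res}(a), also $\|\mathcal N'(\xi_0)^{-1}\|$. The function
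\[
h=2N\log c_1-\log|\det\mathcal N'|
\]
is harmonic and nonnegative, and $h(\xi_0)\le4N\log c_1$. By Harnack's inequality, $h\le12N\log c_1$ on the segment. Since $\|\mathcal N'^{-1}\|\le c_1^{2N-1}/|\det\mathcal N'|\le e^h$, \eqref{eq:f} gives $\log|f|\le cN$ there.

In a half-strip of width $a$, the harmonic measure of the end, seen from distance $d$, is at most $\frac4\pi e^{-\pi d/a}$. The function $f$ has no poles in $\{x\ge x_0,\ |y|\le\bar y\}$ and grows at most polynomially, so the Phragm\'en--Lindel\"of principle applies. On the half-strip $y_--\delta\le y\le y_++\delta$ it gives
\[
\log|f|\le c+cNe^{-\pi(x-x_0)/(w+2\delta)} .
\]
Together with \eqref{eq:sides}, this shows that $|f|\le c$ on the whole cross-section $|y|\le\bar y$ at
\[
x_1=x_0+\frac{w+2\delta}{\pi}\log N .
\]
If $\ell>x_1$, the same principle on $\{x\ge x_1,\ |y|\le\bar y\}$ gives
\[
0=\log|f(\ell)|\le-\log2+c\,e^{-\pi(\ell-x_1)/(2\bar y)} .
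\]
Hence $\ell\le x_1+c$ in all cases. The result follows from $\chi_i\le\tau\ell^5$.
\end{proof}

\section{Sharpness: Stable Star Networks with Large Indices}\label{sec:stars}
This section shows that the logarithm in Theorem~\ref{thm:last} cannot be removed. The examples are balanced, unloaded stars, in which each inverter is joined to a common junction bus by one line. Fix $k_*,\rho_*>0$ such that
\begin{equation}
k_*^2<\frac{8\rho_*}{1+\rho_*^2+4\rho_*/\tau+1/\tau^2}.
\label{eq:H}
\end{equation}
For example, with $\tau=10$ (a 5~Hz filter in a 50~Hz system) and $\rho_*=1.4$, this allows $m_q/m_p\le3.17$. From here on, constants may also depend on $k_*$ and $\rho_*$.

\subsection{Characteristic Polynomial of a Star}
Let $n=N-1$ and number the branches $0,\dots,n$. Branch $i$ has $R/X$ ratio $\rho_i$ and inverse reactance $b_i$, called its weight, with $\sum b_i=1$. Write
\[
\mu_i=m_{p,i}b_i=g_i/k_i,\qquad \nu_i=m_{q,i}b_i=g_ik_i,
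\]
and call $(g_i,k_i,\rho_i)$ the \emph{type} of the branch. Since $K=\diag(b)-bb^\top$,
\begin{equation}
\chi_i=g_i(1-b_i).
\label{eq:chistar}
\end{equation}
To each type associate
\[
Z=\begin{bmatrix}p(s+\rho)&-(p+\nu)\\q+\mu&q(s+\rho)\end{bmatrix},\qquad
\Delta=\det Z=pq(s+\rho)^2+(p+\nu)(q+\mu).
\]
The quintic $\Delta$ describes one inverter against an infinite bus, as in \cite{regions}.

For a star, the columns of $U$ span the orthogonal complement of the unit vector $(\sqrt{b_i})_i$. Eliminate $\phi$ and $v$ from \eqref{eq:inv} and \eqref{eq:net}. The characteristic polynomial is then a constant multiple of $pq\,\mathcal X$, where $\mathcal X=\det\mathcal M$ and
\[
\mathcal M=\begin{bmatrix}p(sI+R)&-(pI+U^\top\diag(\nu_i)U)\\ qI+U^\top\diag(\mu_i)U&q(sI+R)\end{bmatrix}.
\]
The star is stable exactly when $\mathcal X$ is Hurwitz. The matrix $\mathcal M$ is a compression of $\bigoplus Z_i$, so Jacobi's identity for complementary minors gives
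\begin{equation}
\mathcal X=F\prod_i\Delta_i,\qquad
F=\det\sum_ib_iZ_i^{-1}=\sum_i\frac{b_i}{\Delta_i}-\sum_{i<l}\frac{b_ib_l\Delta_{il}}{\Delta_i\Delta_l},
\label{eq:F}
\end{equation}
where
\[
\Delta_{il}=\det(Z_i-Z_l)=pq(\rho_i-\rho_l)^2+(\mu_i-\mu_l)(\nu_i-\nu_l).
\]
The last expression in \eqref{eq:F} follows by polarizing the $2\times2$ determinant.

Formula \eqref{eq:F} defines a polynomial of degree $5n$ with leading coefficient $\tau^{2n}$, even when some weights vanish. If $b_i=0$, or if branch $i$ has the same type as another branch, then
\begin{equation}
\mathcal X=\Delta_i\,\mathcal X',
\label{eq:factor}
\end{equation}
where $\mathcal X'$ belongs to the star with that branch deleted or merged. A single branch has $\mathcal X=1$.

\subsection{Isolation of the Critical Modes}
\begin{lemma}\label{lem:sep}
There are $\varepsilon>0$, $0<\delta_0<1/(2\tau)$ and $0<g_a<g_b$, depending only on $\tau,k_*,\rho_*$, with the following property. Put
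\[
\mathcal O=\{\re s>-\delta_0,\ \im s>0\},\qquad
\mathcal P=\{g\ge g_a,\ |k-k_*|\le\varepsilon,\ |\rho-\rho_*|\le\varepsilon\}.
\]
For all types in $\mathcal P$ and all nonnegative weights with sum one, $\mathcal X$ has exactly $n$ roots in $\mathcal O$, counted with multiplicity, and none on $\partial\mathcal O$. In particular, $\Delta$ has exactly one root in $\mathcal O$. Moreover, $\Delta$ is Hurwitz for the types in $\mathcal P$ with $g=g_b$.
\end{lemma}
\begin{proof}
\emph{The types $(g,k_*,\rho_*)$.} The coefficients of $\Delta=\sum a_ms^m$ are
\begin{gather*}
a_5=\tau^2,\qquad a_4=2\tau+2\rho\tau^2,\qquad a_3=1+4\rho\tau+(1+\rho^2)\tau^2,\\
a_2=2\rho+2\tau(1+\rho^2)+\nu\tau,\qquad a_1=1+\rho^2+\nu+\mu\tau,\qquad a_0=\mu(1+\nu).
\end{gather*}
They are positive, so the roots in $\re s\ge0$ come in nonreal conjugate pairs.

There is at most one such pair. To see this, take any quintic with positive coefficients and four roots in $\re s>0$. Its argument along $s=j\omega$, $\omega\ge0$, starts at $0$, is initially positive, and tends to $-3\pi/2$. It therefore equals $0$ and $-\pi$ at two points $0<\omega_1<\omega_2$. Both solve $a_1-a_3\omega^2+a_5\omega^4=0$. At such points, $a_5$ times the real part equals $a_0a_5-a_1a_4+(a_3a_4-a_2a_5)\omega^2$, and this is positive at $\omega_1$ and negative at $\omega_2$. Consequently
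\[
a_3^2\ge4a_1a_5,\qquad a_3a_4\le a_2a_5 .
\]
Shifting the roots slightly to the right and passing to the limit extends these inequalities to four roots in $\re s\ge0$. For $\Delta$ they imply $4\mu\tau^3<a_3^2$ and $\nu\tau>2\rho a_3$. Hence $k^2=\nu/\mu>8\rho\tau^2/a_3$, contrary to \eqref{eq:H}.

At $g=0$ the roots of $\Delta$ are $0$, $-\rho\pm j$, and $-1/\tau$ twice. For small $g>0$ the first becomes negative, so $\Delta$ is Hurwitz. As $g\to\infty$, the roots are asymptotic to the fifth roots of $-g^2/\tau^2$. Two lie in the right half-plane, and the real parts of the other three tend to $-\infty$.

Let $g_*$ be the supremum of the Hurwitz values of $g$. For $g\ge g_*$ there is exactly one pair in $\re s\ge0$. By compactness and the asymptotics, the other three roots stay in $\re s<-2\delta_0$ for some $\delta_0\in(0,1/(2\tau))$. So $\Delta$ has one root in $\mathcal O$ and none on $\partial\mathcal O$. By continuity this persists for $g\ge g_a$, with some $g_a\in(0,g_*)$. Choose a Hurwitz value $g_b\in(g_a,g_*)$. The last assertion of the lemma then holds for small $\varepsilon$.

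\emph{General stars.} Suppose first that all weights are positive, and take $\varepsilon\le\frac12\min(k_*,\rho_*)$. As $s\to\infty$ along the two rays of $\partial\mathcal O$, $\arg\lambda$ tends to $-\pi/2$ or $3\pi/4$. Lemma~\ref{lem:res}(a) thus excludes roots on $\partial\mathcal O$ outside a disc that does not depend on $\varepsilon$ or on the star.

Inside that disc, let $M=U^\top\diag(g_i)U\succeq g_aI$, and multiply $\mathcal M$ on both sides by $\diag(M,M)^{-1/2}$. Replacing every $(k_i,\rho_i)$ by $(k_*,\rho_*)$ changes the resulting matrix by $O(\varepsilon)$ in norm. After the replacement, it is unitarily equivalent to the direct sum of the blocks $g^{-1}Z(s;g,k_*,\rho_*)$ over the eigenvalues $g$ of $M$. These blocks are invertible for $s\in\partial\mathcal O$ and $g\ge g_a$, and they have an invertible limit as $g\to\infty$. By compactness their inverses are uniformly bounded. For small $\varepsilon$, therefore, $\mathcal X$ has no root on $\partial\mathcal O$.

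Two identical branches give $\mathcal X=\Delta$, so \eqref{eq:factor} extends this conclusion to vanishing weights. Since $\mathcal P$ is convex, the number of roots in $\mathcal O$ is the same as when all types equal $(g_b,k_*,\rho_*)$. In that case $\mathcal X=\Delta^n$.
\end{proof}

For the rest of the section assume that
\begin{equation}
\rho_-<\rho_*<\rho_+,\qquad k_*-\varepsilon\le k_-<k_+\le k_*+\varepsilon .
\label{eq:narrow}
\end{equation}
A type in $\mathcal P$ is \emph{admissible} if $k\in[k_-,k_+]$ and $\rho\in[\rho_-,\rho_+]$. Points $\xi$ with $x>0$ are identified with their images $s=\kappa\xi^2$. The next lemma shows that the critical mode of a single branch can be steered along a channel from the left half-plane to infinity.

\begin{lemma}\label{lem:section}
Let $0<\delta<w/8$. There is a connected open set $\mathcal U\subset\mathcal O$ that contains a point $s_0$ with $\re s_0<0$ and a half-strip
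\[
\Sigma=\{x>x_2,\ y_-+\delta<y<y_+-\delta\}.
\]
There is also a smooth map $\varpi$ from $\mathcal U$ to the admissible types such that $\Delta(s;\varpi(s))=0$. On $\Sigma$, its first component is $g=\tau x^5(1+O(1/x))$.
\end{lemma}
\begin{proof}
As a polynomial in $g$,
\[
\Delta=g^2+(kq+p/k)g+pq(1+(s+\rho)^2).
\]
On $\mathcal O$, both $\im p=\tau\im s$ and $\im q=(1+2\tau\re s)\im s$ are positive. So if one root $g$ is real, the other has negative imaginary part. Let $\Gamma(s,k,\rho)$ be the root with the larger imaginary part. It is smooth wherever the two imaginary parts differ, and the task is to choose $k,\rho$ so that $\im\Gamma=0$.

For large $\xi$ the two roots are
\begin{equation}
\pm\tau\xi^5-\tfrac12\tau k\kappa^2\xi^4+O(|\xi|^3),
\label{eq:roots}
\end{equation}
and by the quadratic formula this expansion may be differentiated in $k$. On $\Sigma$, with $x_2$ large, $\Gamma$ is the root with the plus sign, and
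\[
\im\Gamma=5\tau x^4\Big(y-\frac{\sin(2\pi/5)}{10}k+O(1/x)\Big),\qquad \partial_k\im\Gamma<0 .
\]
With $\rho=\rho_*$, there is thus a unique $k\in[k_-,k_+]$ for which $\im\Gamma=0$, and it is smooth in $s$. This defines $\varpi$ on $\Sigma$.

Choose $k_0$ in the middle third of $[k_-,k_+]$. Let $\mathcal L$ be the curve traced in $\mathcal O$ by the root of $\Delta(\cdot\,;g,k_0,\rho_*)$ for $g\ge g_b$. It starts at a point $s_0$ in the left half-plane. By \eqref{eq:roots}, $(g/\tau)^{1/5}=\xi-k_0\kappa^2/10+O(1/|\xi|)$ on its far part, which therefore lies in $\Sigma$.

Suppose that $\nabla_{k,\rho}\im\Gamma$ vanishes at some $s\in\mathcal L$. By implicit differentiation, the three nonzero numbers
\[
\partial_\mu\Delta=p+\nu,\qquad \partial_\nu\Delta=q+\mu,\qquad \partial_\rho\Delta=-\frac{2(p+\nu)(q+\mu)}{s+\rho_*}
\]
then have real ratios. Comparing imaginary parts gives
\[
p+\nu=\tau(s+\rho_*),\qquad q+\mu=a(s+\rho_*),\qquad a=1+2\tau\re s>0,
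\]
and $\Delta=0$ becomes $pq+\tau a=0$. The real cubic $z(1+\tau z)^2+\tau a$ thus has the roots $s$, $\bar s$ and $-(1+a)/\tau$. Substituting the last one yields $a(1+a)=\tau^2$. This determines $a$, then $s$, then $\mu$ and $\nu$, and finally $k_0$. Avoiding this one value of $k_0$ makes the gradient nonzero on all of $\mathcal L$.

A partition of unity now provides a smooth field $\mathbf v(s)\in\mathbb R^2$ with $\mathbf v\cdot\nabla_{k,\rho}\im\Gamma<0$ on $\mathcal L$ and $\mathbf v=(1,0)$ for large $|s|$. By the implicit function theorem, the equation
\[
\im\Gamma\big(s,(k_0,\rho_*)+h\mathbf v(s)\big)=0
\]
has a smooth solution $h(s)$ on a connected neighborhood of $\mathcal L$, with $h=0$ on $\mathcal L$. If the neighborhood is thin enough, the resulting types are admissible. For large $x_2$, uniqueness shows that they agree with those already defined on $\Sigma$. Let $\mathcal U$ be the union of this neighborhood and $\Sigma$.
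\end{proof}

\subsection{Placement of the Critical Modes}
The branches will be chosen so that their individual modes lie on a closed curve around $s_0$. Suitable weights then bring all $n$ critical modes of the star to $s_0$.

\begin{lemma}\label{lem:place}
Let $\Omega\ni s_0$ be a Jordan domain with $\overline\Omega\subset\mathcal U$. For every $n\ge1$ there are distinct points $d_0,\dots,d_n\in\partial\Omega$ and positive weights such that $s_0$ is an $n$-fold root of $\mathcal X$ for the star with types $\varpi(d_i)$. This star is stable.
\end{lemma}
\begin{proof}
Let $\psi$ map the unit disc conformally onto $\Omega$ with $\psi(0)=s_0$. By Carath\'eodory's theorem it extends to a homeomorphism of the closures. Consider the $2n$-dimensional convex body
\[
\mathcal C=\Big\{(\alpha,b):\ 0=\alpha_0\le\alpha_1\le\dots\le\alpha_n\le2\pi,\ \ b_i\ge0,\ \ \sum b_i=1\Big\}.
\]
For $0<\vartheta\le1$, put $z_i=e^{j\alpha_i}$ and $d_i=\psi(\vartheta z_i)$, and form the star with types $\varpi(d_i)$ and weights $b_i$. Use the coordinate $z$ given by $s=s_0+\vartheta\psi'(0)z$. Let $\mathcal Q_\vartheta(z)$ be the monic polynomial whose roots are the $n$ roots of $\mathcal X$ in $\mathcal O$, and let $\Phi_\vartheta(\alpha,b)\in\mathbb C^n$ list its lower coefficients. By Lemma~\ref{lem:sep}, $\Phi$ is continuous in $(\vartheta,\alpha,b)$.

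On $\partial\mathcal C$, a weight vanishes or two types coincide. By \eqref{eq:factor}, some $d_i\ne s_0$ is then a root of $\mathcal X$. Hence $\Phi_\vartheta\ne0$ on $\partial\mathcal C$.

Now let $\vartheta\to0$. Since $\varpi$ is smooth, $\Delta_{il}=O(\vartheta^2)$ and $\Delta_i=a\vartheta(z-z_i)+O(\vartheta^2)$ for bounded $z$. Here $a=\psi'(0)\,\partial_s\Delta(s_0;\varpi(s_0))$, which is nonzero because the root in $\mathcal O$ is simple. By \eqref{eq:F},
\[
(a\vartheta)^{-n}\mathcal X\ \longrightarrow\ \mathcal Q_0(z):=\sum_ib_i\prod_{l\ne i}(z-z_l),
\]
uniformly on $\mathcal C$ and locally uniformly in $z$. The limit is monic of degree $n$, so Rouch\'e's theorem gives $\mathcal Q_\vartheta\to\mathcal Q_0$ uniformly on $\mathcal C$. Its coefficient map $\Phi_0$ is also nonzero on $\partial\mathcal C$, where some $z_i$ is a root. Thus $\Phi_1$ and $\Phi_0$ have the same Brouwer degree at $0$.

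Near $z=0$,
\[
\frac{\mathcal Q_0(z)}{\prod_i(z-z_i)}=-\sum_{m\ge1}z^{m-1}\sum_ib_iz_i^{-m}.
\]
So $\Phi_0$ is the vector of moments $\sum_ib_iz_i^{-m}$, $1\le m\le n$, multiplied by a smooth invertible triangular matrix. If these moments vanish, the matrix $(\sqrt{b_i}\,z_i^m)_{i,m=0}^n$ has orthonormal columns, hence orthonormal rows. This forces $b_i=1/N$ and $\alpha_i=2\pi i/N$. That point is a zero of $\Phi_0$, and it is the only one.

The zero is nondegenerate. A vector $(\dot\alpha,\dot b)$ in the kernel of the differential has $\dot\alpha_0=0$ and satisfies
\[
\sum_i\big(\dot b_i\,\mathcal T(\alpha_i)+b_i\dot\alpha_i\,\mathcal T'(\alpha_i)\big)=0
\]
for all real trigonometric polynomials $\mathcal T$ of degree at most $n$. A nonzero $\mathcal T$ has at most $2n$ zeros per period, counted with multiplicity. Hence the $2n+1$ numbers $\mathcal T(\alpha_0),\dots,\mathcal T(\alpha_n),\mathcal T'(\alpha_1),\dots,\mathcal T'(\alpha_n)$ can be prescribed freely, and the vector is zero.

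The degree is therefore $\pm1$, and $\Phi_1$ has a zero in the interior of $\mathcal C$. For the corresponding star, all roots of $\mathcal X$ in $\overline{\mathcal O}$ equal $s_0$. The set $\overline{\mathcal O}$ and its mirror image cover the closed right half-plane, so the real polynomial $\mathcal X$ is Hurwitz.
\end{proof}

\subsection{Size of the Indices}
It remains to show that some of the points $d_i$ lie far out in the channel. Each of these belongs to an inverter that would be strongly unstable against an infinite bus.

\begin{theorem}\label{thm:stars}
Assume \eqref{eq:H} and \eqref{eq:narrow}, with $\varepsilon$ from Lemma~\ref{lem:sep}. Let $\chi^*(N)$ be the supremum of $\chi$ over the stable microgrids with $N$ inverters that satisfy (A1)--(A3). Then, as $N\to\infty$,
\begin{equation}
\chi^*(N)=(1+o(1))\;\tau\left(\frac{\sin(2\pi/5)}{10\pi}\,(k_+-k_-)\log N\right)^5 .
\label{eq:law}
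\end{equation}
The same formula holds for the supremum over balanced, unloaded stars.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:last}. For the lower bound, fix a small $\delta$ as in Lemma~\ref{lem:section}, and put
\[
\ell=\frac{w-7\delta}{\pi}\log N .
\]
Follow a simple polygonal path in $\mathcal U$ from $s_0$ until it first meets the closed half-strip $\{x\ge x_2+1,\ y_-+2\delta\le y\le y_+-2\delta\}$, and thicken the path to a thin tube. For large $N$, this fixed tube and the part $x<\ell$ of the half-strip form a Jordan domain $\Omega$ with closure in $\mathcal U$. Take the stable star of Lemma~\ref{lem:place}. Its types satisfy $g_i=O(\ell^5)$.

The claim is that, for large $N$ and every $x'\in[\ell/2,\ell-3]$, some $d_i$ satisfies $|x-x'|\le1$. Suppose that this fails for some $x'$.

Let $L$ be a large constant and $\eta_0$ a small one. Let $\mathcal D$ be the component containing $s_0$ of
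\[
\big\{s\in\mathcal O:\ |s|<(3L\ell)^2,\ \operatorname{dist}(s,\partial\mathcal O\cup\{d_0,\dots,d_n\})>\eta_0\big\}.
\]
The only root of $\Delta_i$ in $\mathcal O$ is $d_i$, so $|\Delta_i|\ge\tau^2\eta_0^5$ on $\mathcal D$. By \eqref{eq:F}, $F$ is holomorphic on $\mathcal D$, satisfies $|F|\le c\ell^{10}$ there, and has a zero of order $n$ at $s_0$. On the circle $|s|=(L\ell)^2$, one has $\Delta_i=\tau^2s^5(1+O(1/L))$ and $\Delta_{il}=O(|s|^5/L)$. For large $L$ this gives $|F|\ge c\ell^{-10}$ on that circle.

Let $\mathcal G$ be the Green function of $\mathcal D$ with pole $s_0$. The maximum principle gives $\log|F|\le\log\sup_{\mathcal D}|F|-n\mathcal G$. Hence
\begin{equation}
n\,\mathcal G(s)\le c\log\ell\qquad\text{for }s\in\mathcal D,\ |s|=(L\ell)^2 .
\label{eq:green}
\end{equation}

Next, $\mathcal G$ is bounded from below. For a suitable constant $x_3$ and small $\eta_0$, the domain $\mathcal D$ contains the rectangle
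\[
x_3\le x\le\ell-1,\qquad y_-+3\delta\le y\le y_+-3\delta,
\]
of width $w'=w-6\delta$. It also contains a fixed domain that includes $s_0$ and the left side of this rectangle. By monotonicity of Green functions, $\mathcal G\ge c$ on that side. The minimum principle gives, on the rectangle,
\[
\mathcal G\ge c\,\sin\frac{\pi(y-y_--3\delta)}{w'}\;
\frac{\sinh(\pi(\ell-1-x)/w')}{\sinh(\pi(\ell-1-x_3)/w')} .
\]
Thus $\mathcal G\ge ce^{-\pi\ell/w'}$ at the midpoint of the cross-section $x=x'$.

From that point move vertically to $x'+j(y_++1)$, inside the band that contains no $d_i$. Then move in the direction $e^{j\pi/10}$ until $|\xi|=L\ell$. All $d_i$ outside the fixed tube have $y<y_+$, and $\mathcal O$ contains the sector $-\pi/10<\arg\xi<3\pi/20$. At arc length $a$ along this path, the distance to $\partial\mathcal D$ in the $\xi$-plane is therefore at least $c(1+a)$. A Harnack chain of $O(\log\ell)$ discs gives $\mathcal G\ge\ell^{-c}e^{-\pi\ell/w'}$ at the endpoint. By \eqref{eq:green},
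\[
N-1\le\ell^{c}\,N^{(w-7\delta)/(w-6\delta)},
\]
which is false for large $N$. This proves the claim.

At least $\delta\ell/3-O(1)$ of the points $d_i$ therefore have $x\ge(1-\delta)\ell$. One of them has weight $b_i=O(1/\ell)$. By \eqref{eq:chistar} and Lemma~\ref{lem:section}, its index is at least $(1-o(1))\,\tau(1-\delta)^5\ell^5$. Since $\delta$ is arbitrarily small, \eqref{eq:law} follows.
\end{proof}

\section{Conservativeness and Sensitivity}\label{sec:sens}
Consider an unloaded microgrid, so that $t$ can be read as a common multiplier of the droop gains. Let $t_{\rm first}$ be the infimum of the $t>0$ at which it is not stable, and let $t_{\rm last}$ be the supremum of those at which it is stable. The bus-wise test of Theorem~\ref{thm:first}(b) certifies all $t\le t_{\rm est}:=\chi_-/\chi$.

\begin{corollary}\label{cor}
For unloaded microgrids satisfying (A1) and (A2), the following statements hold.

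(a) The degree of conservativeness relative to the first boundary satisfies
\[
0\le\frac{t_{\rm first}-t_{\rm est}}{t_{\rm first}}\le1-\frac{\chi_-}{\chi_+}<1 .
\]

(b) The last boundary satisfies $t_{\rm last}\le c\,(\log N)^5\,t_{\rm est}$.

(c) Suppose that $k_-<k_+$ and that \eqref{eq:H} holds for some $k_*\in[k_-,k_+]$ and $\rho_*\in(\rho_-,\rho_+)$. For every large $N$ there is a star that is stable at $t=1$ but has $t_{\rm first}\le c\,(\log N)^{-5}$. It is unstable for all $t\in(0,1)$ outside a set of measure $O(1/\log N)$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:first} gives $\chi_-\le t_{\rm first}\chi\le\chi_+$, which is (a). Part (b) is Theorem~\ref{thm:last} applied to the scaled network. For (c), apply Theorem~\ref{thm:stars} to the range $[k_-,k_+]\cap[k_*-\varepsilon,k_*+\varepsilon]$. This yields stable stars with $\chi\ge c(\log N)^5$, and hence the bound on $t_{\rm first}$. The fifth power has Lipschitz constant $5$ on $[0,1]$. By Theorem~\ref{thm:first}(a), the $t\in(0,1)$ without instability thus have measure at most $5(\chi_+/\chi)^{1/5}$.
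\end{proof}

Call a sufficient condition \emph{monotone} if it remains satisfied when all droop gains are lowered in proportion. The inequalities in \cite{source,regions} have this form. No valid monotone condition, distributed or centralized, can certify a gain beyond $t_{\rm first}$. The bus-wise test is therefore within a constant factor of every such condition. Under the hypothesis of (c), all of them miss $t_{\rm last}$ by a factor of at least $c\log^5N$ on some network.

The corollary also bears on the sensitivity analysis of \cite{source}, where larger impedances are shown to enlarge the \emph{estimated} stability region. The true region need not behave in this way. The stars in (c) have disconnected sets of stable gains, and lengthening all their lines by a common factor can make them unstable.

These statements describe structure and do not supply design values. The constants $\chi_\pm$ have not been optimized. Since $\gamma\approx0.030\,(k_+-k_-)$, the growth in \eqref{eq:law} is appreciable only for extremely large $N$. The construction also places no bound on the spread of line lengths or inverter sizes.

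\section{Conclusion}\label{sec:concl}
At a flat voltage profile and under (A1)--(A3), a large index at one bus forces instability for most of the scalings $t\in(0,1)$, regardless of the rest of the network. For unloaded networks this bounds the conservativeness of a distributed test, relative to the first boundary, independently of size. At a fixed gain the other inverters can compensate for a large index, but only up to order $\log^5N$. Star networks attain this order under \eqref{eq:H} when both ratios may vary, and they attain the exact constant for narrow ranges of droop ratios.

It is not known whether \eqref{eq:law} holds for wide ranges or without \eqref{eq:H}, or how few inverters suffice to produce a disconnected set of stable gains. Untransposed lines at junction buses are not covered. They can make the positive-sequence admittance matrix nonsymmetric, which changes the high-frequency form \eqref{eq:normal}.

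\end{document}
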